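\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,mdframed}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{mdalg}{Algorithm}
\newenvironment{Algorithm}{\begin{mdframed}\begin{mdalg}}{\end{mdalg}\end{mdframed}}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\ALG}{\mathcal{A}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Predict}{\textnormal{\texttt{Predict}}}
\newcommand{\hG}{\widehat{G}}

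\title{From Offline to Single-Pass Algorithms\\ for Every Hereditary Editing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation clustering asks for a disjoint union of cliques that is closest to a given graph. Assadi and Wang showed that a constant approximation can be computed in one pass, near-linear space and polynomial time. We determine when this is possible for an arbitrary hereditary target class $\CC$, in terms of the size of $\CC$ and the approximability of the offline problem. Let $\lambda\ge\log n$ be such that $\CC$ has at most $2^{\lambda k}$ members on any $k\le n$ given vertices. We prove the following.
\begin{itemize}
\item Any polynomial-time offline $\alpha$-approximation for editing to $\CC$ yields a polynomial-time randomized $(1+\eps)(\alpha^2+2\alpha)$-approximation that makes one pass over a dynamic stream and stores $\lambda n\cdot\poly(\alpha,1/\eps,\log n)$ bits. Post-processing additionally needs the workspace of the offline algorithm, up to logarithmic factors.
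\item For every constant $\alpha>1$, the ratio $\alpha^2+2\alpha$ is optimal among reductions that make polynomially many black-box calls to the offline algorithm. This holds even if $\lambda=O(\log^3n)$ and the reduction may store $n^{2-\delta}$ bits, for any constant $\delta>0$.
\end{itemize}
Consequently, a hereditary editing problem has a polynomial-time constant approximation that stores $\Ot(n)$ bits during one pass if and only if it has a polynomial-time constant approximation offline and the class has $2^{\Ot(n)}$ members on $n$ vertices. Moreover, any polynomial-time semi-streaming constant approximation that holds its output in memory can be made single-pass, however many passes it uses, at a constant-factor loss.

The main ingredient is a way of using an approximation algorithm for \textbf{cross-validation}. It reconstructs a graph from the neighborhoods of sampled vertices without any structural decomposition.
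\end{abstract}

\section{Introduction}

In a graph editing problem we are given a graph $G$ and a target class $\CC$. The goal is to find a member of $\CC$ that differs from $G$ on as few vertex pairs as possible. When $\CC$ consists of the disjoint unions of cliques, this is correlation clustering~\cite{BBC04}. Other common targets are cographs, interval graphs, line graphs and unions of bicliques. If pairs may carry directions or distances, the list also includes linear orders and ultrametrics. All of these targets are \emph{hereditary}: they are closed under deleting vertices.

Assadi and Wang~\cite{AW22} gave two constant approximations for correlation clustering. One runs in $\Ot(n)$ time given adjacency lists, and the other uses $\Ot(n)$ space in a single pass over the edges.\footnote{The notation $\Ot(\cdot)$ hides polylogarithmic factors.} Both recover a sparse-dense decomposition from a small sample, which includes the full neighborhoods of randomly chosen vertices. The single-pass ratio was later improved several times (see, e.g.,~\cite{BCMT23,CLP24}). Eventually Assadi, Khanna and Putterman~\cite{AKP25} showed that a sketch of $\Ot(n)$ bits can match any polynomial-time algorithm. These results depend on special features of clusterings, such as almost-cliques, pivots, or the fact that the cost is determined by cuts and cluster sizes.

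For a general class $\CC$ there are two evident obstacles to such an algorithm. The offline problem may be hard to approximate. The class may also be too large: a multiplicative approximation must return $G$ itself when $G\in\CC$, so it needs about $\log|\CC_n|$ bits, where $\CC_n$ is the set of members on $n$ given vertices. If the first obstacle is absent, we can store the input and solve the problem quickly. If the second is absent, we can keep a small norm sketch and search $\CC_n$ exhaustively. Neither approach is efficient in both time and space. This leads to the following question.
\begin{quote}
\emph{Are offline hardness and the size of the class the only obstacles to an efficient single-pass algorithm?}
\end{quote}
We show that, for constant approximations, the answer is yes for every hereditary class. We also find the exact loss in the approximation ratio that a black-box reduction must incur.

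\subsection{Our Contributions}

We say that $\CC$ has \emph{rate} $\lambda\ge\log n$ if $|\CC_k|\le2^{\lambda k}$ for all $k\le n$. All the graph classes named above have rate $O(\log n)$. The \emph{sketch size} of a streaming algorithm is the memory it uses while reading the stream. Its \emph{total space} also counts post-processing.

\begin{theorem}\label{thm:main}
Let $\CC$ be a hereditary class of rate $\lambda$ whose editing problem has a polynomial-time $\alpha$-approximation. For every $\eps\in(0,1)$, there is a polynomial-time single-pass algorithm for dynamic streams that, with high probability, finds a $(1+\eps)(\alpha^2+2\alpha)$-approximation. Its sketch size is $O(\alpha^2\eps^{-5}\lambda n\log^4n)$ bits.

If the offline algorithm uses $M$ bits for its workspace and output, with read-only access to its input, then the total space is the sketch size plus $O(M\log^3n)$, up to a constant factor.
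\end{theorem}

The sketch depends only on $n,\lambda,\alpha$ and $\eps$. The class and the offline algorithm can be chosen after the stream ends, provided the choice is independent of the sketch's randomness. The first consequence is a characterization. Its case $c=1$ is the semi-streaming regime.

\begin{corollary}\label{cor:char}
Let $\CC$ be a hereditary graph class and let $c\ge1$ be a constant. Editing to $\CC$ has a polynomial-time single-pass $O(1)$-approximation with sketch size $\Ot(n^c)$ if and only if it has a polynomial-time offline $O(1)$-approximation and $\log|\CC_n|=\Ot(n^c)$. Both algorithms may be randomized.
\end{corollary}

The second consequence is that additional passes, and even random access, do not enlarge the set of hereditary editing problems with a constant approximation in near-linear space.

\begin{corollary}\label{cor:passes}
Suppose editing to a hereditary graph class has an $O(1)$-approximation of one of the following kinds, which ends with a description of its output in memory (Definition~\ref{def:offline}):
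\begin{enumerate}[label=$(\roman*)$]
\item a polynomial-time streaming algorithm with $\Ot(n)$ total space and any number of passes;
\item an $\Ot(n)$-time algorithm with adjacency list or adjacency matrix queries.
\end{enumerate}
Then it has a polynomial-time single-pass $O(1)$-approximation for dynamic streams with $\Ot(n)$ total space.
\end{corollary}

In particular, the existence of a polynomial-time semi-streaming constant approximation for correlation clustering follows from the sublinear-time theorem of~\cite{AW22} and heredity alone. Part $(ii)$ has no converse. Editing to complete multipartite graphs is correlation clustering of the complement, and it needs $\Omega(n^2)$ adjacency list queries~\cite[Appendix B]{AW22}.

Our second theorem shows that the ratio in Theorem~\ref{thm:main} is the right one.

\begin{theorem}\label{thm:lower}
Fix constants $\alpha>1$ and $\eps,\delta\in(0,1)$. No single-pass reduction with sketch size $n^{2-\delta}$ and polynomially many calls to an $\alpha$-approximation oracle achieves ratio $\alpha^2+2\alpha-\eps$ for all hereditary classes of rate $O(\log^3n)$.
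\end{theorem}

Thus the lossless reduction of~\cite{AKP25} has no black-box extension to all hereditary classes. Even a $1.01$-approximation oracle does not give ratio $3$. Theorem~\ref{thm:lower} is an oracle lower bound, and it does not exclude better algorithms for particular classes. We also show that without heredity no finite ratio is possible with sketch size $o(n^2)$ (Section~\ref{sec:nonhered}).

We prove Theorem~\ref{thm:main} for complete graphs whose pairs are labeled from an alphabet of polynomial size. Here are three illustrations, each with one pass over a dynamic stream, polynomial time, and sketch size $\Ot(n)$ for constant $\eps$. The $3$-approximation of~\cite{CMSY15} gives ratio $15+\eps$ for complete bipartite correlation clustering. The $5$-approximation of~\cite{CG24} gives ratio $35+\eps$ for ultrametric violation distance with polynomially bounded integer distances. The approximation scheme of~\cite{BJW22} gives ratio $3+\eps$ for feedback arc set in tournaments. We give no new offline algorithms.

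\subsection{Our Techniques}

An offline algorithm is of no obvious use to a decoder that holds only a sketch. It needs an entire graph as input, and if that graph has $r$ wrong entries, then its answer may have $(\alpha+1)r$. We obtain a contraction from it in three steps.

\paragraph{Predicting one entry.} Split the pairs of a $k$-vertex graph at random into $O(\alpha/\eps)$ folds, and hide one fold. Guess the hidden entries, run the offline algorithm, copy its answer into the hidden entries, and repeat. Since the class is small, no member can place much more than a proportional share of its errors in the fold. The errors therefore shrink geometrically. This predicts each entry from the other entries, with about $\alpha\cdot\opt+O(\lambda k)$ mistakes in total.

\paragraph{Predicting all entries.} So far we must know almost the entire graph to predict anything. Heredity removes this requirement. If we know the neighborhoods of a random vertex set $S$, then for \emph{every} pair $u,v$ outside $S$ we know all of $G[S\cup\{u,v\}]$ except one entry. Moreover, this entry is a uniformly random entry of a uniformly random induced subgraph. For constant $\alpha$ and $\eps$ we obtain the following, which takes over the role of the decomposition in~\cite{AW22}.

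\begin{mdframed}
\textbf{Recovery from Vertex Samples.} Given the neighborhoods of $j$ random vertices of $G$, we can compute in polynomial time a member of $\CC$ whose expected distance from $G$ is at most
\[(1+\eps)(\alpha^2+2\alpha)\cdot\OPT+O(\lambda n^2/j).\]
\end{mdframed}

\paragraph{Enlarging the sample.} We cannot afford to store $j$ neighborhoods for large $j$. However, as long as the additive term dominates, the graph computed from $j$ vertices is wrong on only $O(\lambda n)$ pairs incident to a fresh sample of $2j$ vertices. A sparse recovery sketch corrects these pairs. We can therefore keep doubling the sample until the additive term is negligible.

\subsection{Related Work}

The closest results are those for correlation clustering discussed above, especially~\cite{AKP25}, and the work of Montealegre, Perez-Salazar, Rapaport and Todinca~\cite{MPRT20}. The latter reconstructs any member of a hereditary class from $O(\lambda)$ bits per vertex, with the same parameter $\lambda$. Its decoder searches the class exhaustively and rejects inputs outside the class. Problem-specific streaming algorithms include a multi-pass approximation scheme for tournaments~\cite{BJW22} and a single-pass constant approximation for ultrametric violation distance~\cite{CDKP25}.

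In model-based compressive sensing, an offline editing algorithm corresponds to a \emph{tail approximation} oracle. The recovery algorithms of Hegde, Indyk and Schmidt~\cite{HIS15} require a \emph{head approximation} oracle as well. We need no second oracle.

Several of our ingredients are classical. Alternately filling in missing entries and projecting is a standard heuristic for low-rank approximation~\cite{SJ03}. Leave-one-out arguments are standard in learning theory~\cite{HLW94}, and were combined with weak oracles in~\cite{DG24}. Correcting a prediction using a syndrome goes back to Wyner~\cite{Wyn74}, and doing so scale by scale is familiar from file synchronization~\cite{IMS05}. Our lower bound hides a sparse random graph in a small hereditary class, a device used by Hatami and Hatami~\cite{HH22} for adjacency labeling.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} Logarithms are base two, $V=[n]$, and $n$ is sufficiently large. ``With high probability'' means with probability at least $1-1/n$. Fix an alphabet $\Sigma$ with $|\Sigma|\le\poly(n)$. A \emph{labeled graph} on $U\subseteq V$ is a map $Q:\binom U2\to\Sigma$. Ordinary graphs have $\Sigma=\{0,1\}$. We write $Q[U']$ for the restriction of $Q$ to $U'\subseteq U$. The distance $d(Q,H)$ is the number of pairs on which $Q$ and $H$ differ, and $d_T(Q,H)$ is the number of such pairs in a set $T$.

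\paragraph{Sketching tools.} We use two standard linear sketches for vectors of dimension $N=\poly(n)$. Both can be updated and decoded in polynomial time within the stated space.

\begin{proposition}[Syndromes of BCH codes; cf.~\cite{MS77}]\label{prop:sparse}
For every $s$, there is an explicit $\mathbb F_2$-linear sketch of $O(s\log n)$ bits from which any vector in $\mathbb F_2^N$ with at most $s$ ones can be recovered.
\end{proposition}

\begin{proposition}[\cite{AMS99}]\label{prop:ams}
There is a random linear sketch of $O(\eps^{-2}\log^2n)$ bits, including its seed, that estimates $\|z\|_2^2$ within a factor $1\pm\eps$ with probability $1-n^{-10}$, for any fixed $z\in\{-1,0,1\}^N$.
\end{proposition}

\subsection{Problem Definition}

\begin{definition}\label{def:family}
A \emph{hereditary family} $\CC$ assigns to every $U\subseteq V$ a nonempty set $\CC_U$ of labeled graphs on $U$, such that $H[U']\in\CC_{U'}$ whenever $H\in\CC_U$ and $U'\subseteq U$. It has \emph{rate} $\lambda\ge\log n$ if $|\CC_U|\le2^{\lambda|U|}$ for all $U$.
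\end{definition}

A \emph{hereditary graph class} is a class of ordinary graphs that is closed under isomorphism and induced subgraphs and has members of every order. It defines a hereditary family for each $n$. General families need not be closed under isomorphism, so they can also encode fixed bipartitions and orientations.

For $Q$ on $U$, let $\opt(Q):=\min_{H\in\CC_U}d(Q,H)$. The input is a labeled graph $G$ on $V$, and $\OPT:=\opt(G)$. An \emph{$\alpha$-approximation} always returns a member $H$ of the family, and with probability at least $2/3$ its answer on input $Q$ is \emph{accurate}, meaning that $d(Q,H)\le\alpha\cdot\opt(Q)$.

If $H$ is an accurate answer for $Q'$, then every $Q$ on the same vertex set satisfies
\begin{equation}\label{eq:project}
d(Q,H)\le d(Q,Q')+\alpha\cdot\opt(Q')\le\alpha\cdot\opt(Q)+(1+\alpha)\cdot d(Q,Q').
\end{equation}

\subsection{Models of Computation}

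\paragraph{Dynamic streams.} Initially every pair has a default label. An update names a pair, its current label and its new label. The input $G$ is the labeled graph at the end of the stream. For ordinary graphs, the updates are edge insertions and deletions. Polynomial time means $\poly(n)$ time per update and for post-processing.

\paragraph{Offline algorithms.} To account for post-processing space, we track the memory of the offline algorithm.

\begin{definition}\label{def:offline}
An offline algorithm has \emph{workspace} $M\ge n$ if, given $U$ and read-only access to the entries of a labeled graph on $U$, it runs in $\poly(n)$ time and $M$ bits of memory, and ends with a description of its answer in this memory. Each entry of the answer must be computable from the description deterministically, in $\poly(n)$ time and $M$ bits. Random bits that are read more than once count toward the memory.
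\end{definition}

Every polynomial-time algorithm has workspace $\poly(n)$. We will need to rerun the algorithm and get the same answer, so we make its randomness short. On a fixed input, a run followed by a test of accuracy is a branching program of width $2^{O(M)}$ and polynomial length that reads each random bit once. Nisan's generator~\cite{Nis92} fools such programs with error $1/100$. It has a seed of $O(M\log n)$ bits and runs in polynomial time and space linear in the seed. We run the algorithm with $O(\log n)$ independent seeds and keep the answer closest to the input.

The result is an algorithm $\ALG_\sigma$ that is deterministic given a string $\sigma$ of $O(M\log^2n)$ bits. It uses $O(M\log^2n)$ space, and for every fixed $Q$,
\begin{equation}\label{eq:amplify}
\Pr_\sigma\bigl(\ALG_\sigma(Q)\text{ is not accurate}\bigr)\le n^{-10}.
\end{equation}

\section{Recovery from Vertex Samples}\label{sec:recovery}

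In Sections~\ref{sec:recovery} and~\ref{sec:stream}, $\CC$ is a hereditary family of rate $\lambda$ that has an $\alpha$-approximation with workspace $M$. We assume $\eps\le1/3$. We also assume $\alpha,\lambda,1/\eps\le n$, since otherwise the whole input fits within the sketch size of Theorem~\ref{thm:main}. Define
\[
\rho:=\alpha^2+2\alpha,\qquad L:=40\,\alpha\lambda/\eps^2,\qquad B:=3\alpha L.
\]
For $S\subseteq V$, let $P(S)$ be the set of pairs with at least one endpoint in $S$.

\begin{theorem}[Recovery from Vertex Samples]\label{thm:recovery}
There is a polynomial-time randomized algorithm that takes a set $S\subseteq V$ and read-only access to the labels of $G$ on $P(S)$, and returns an $M$-bit description of some $H\in\CC_V$. It uses $O(M\log^3n+\eps^{-1}\lambda n\log n)$ bits of memory. If $S$ is a uniformly random set of size $j\ge1$, then
\[
\Ex\,d(G,H)\le(1+3\eps)\,\rho\cdot\OPT+Bn^2/j.
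\]
If $S=V$, then $d(G,H)\le\alpha\cdot\OPT$ with probability at least $1-n^{-10}$.
\end{theorem}

This algorithm reads at most $jn$ entries, chosen non-adaptively. It therefore extends to hereditary families the kind of trade-off between queries and additive error that is known for correlation clustering~\cite{BGK13,BCPV19}.

\subsection{Predicting One Entry from the Others}

Let $K$ be the power of two with $4\alpha/\eps\le K<8\alpha/\eps$, and let $r:=\lceil2\log n\rceil$. Choose a hash function $h:\binom V2\to[K]$ whose values are uniform and $\lceil2\lambda n/\eps\rceil$-wise independent. A random polynomial over a field of characteristic two provides one with $O(\eps^{-1}\lambda n\log n)$ bits. Independently, choose seeds $\sigma_1,\ldots,\sigma_r$ for $\ALG$.

\begin{Algorithm}\label{alg:predict}
The predictor $\Predict(Q,e)$.

\smallskip\noindent
\textbf{Input:} A labeled graph $Q$ on $U$ and a pair $e\in\binom U2$. The entry $Q(e)$ is never read.
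\begin{enumerate}[label=$(\roman*)$]
\item Let $T:=\{f\in\binom U2\mid h(f)=h(e)\}$ be the \emph{fold} of $e$.
\item Let $Q_1$ agree with $Q$ outside $T$ and have the default label on $T$.
\item For $t=1,\ldots,r$: compute $H_t:=\ALG_{\sigma_t}(Q_t)$, and let $Q_{t+1}$ agree with $Q$ outside $T$ and with $H_t$ on $T$.
\item Return $Q_{r+1}(e)$.
\end{enumerate}
\end{Algorithm}

\begin{lemma}\label{lem:predict}
For every fixed labeled graph $Q$ on a set $U$ of $k\ge2$ vertices,
\[
\sum_{e\in\binom U2}\Pr\bigl(\Predict(Q,e)\ne Q(e)\bigr)\le(1+3\eps)\,\alpha\cdot\opt(Q)+Lk.
\]
\end{lemma}

Fix $a\in[K]$, and let $T:=h^{-1}(a)\cap\binom U2$ and $\ell:=\lceil2\lambda k/\eps\rceil$. The graphs $H_t$ depend on $T$, so we first control all members of $\CC_U$ at once. We use the factorial moment method of~\cite{SSS95}.

\begin{claim}\label{clm:fold}
With probability at least $1-n^{-2}$, every $H\in\CC_U$ satisfies
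\[
d_T(Q,H)\le(1+\eps)\cdot d(Q,H)/K+\ell.
\]
\end{claim}
\begin{proof}
Fix $H$, and let $X:=d_T(Q,H)$ and $\mu:=d(Q,H)/K$. We may assume $\mu>0$. The nonnegative variable $X(X-1)\cdots(X-\ell+1)$ counts the ordered $\ell$-tuples of distinct disagreements that lie in $T$. By $\ell$-wise independence, its expectation is at most $\mu^\ell$. If $X>(1+\eps)\mu+\ell$, then each of its factors exceeds $(1+\eps)\mu$. By Markov's inequality, this has probability at most
\[
(1+\eps)^{-\ell}\le2^{-\eps\ell}\le2^{-2\lambda k}.
\]
A union bound over $\CC_U$ gives failure probability at most $2^{-\lambda k}\le n^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:predict}]
All pairs $e\in T$ lead to the same sequence $Q_1,\ldots,Q_{r+1}$. Let $b_t:=d(Q,Q_t)$. Then $b_{t+1}=d_T(Q,H_t)$, and the number of mispredicted pairs in $T$ is exactly $b_{r+1}$.

The graph $Q_t$ is independent of $\sigma_t$. By~\eqref{eq:amplify}, all $r$ answers are accurate except with probability $rn^{-10}$. Suppose they are, and that the event of Claim~\ref{clm:fold} holds. By~\eqref{eq:project}, $d(Q,H_t)\le\alpha\cdot\opt(Q)+2\alpha b_t$. Since $K\ge4\alpha/\eps$,
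\[
b_{t+1}\le\frac{1+\eps}{K}\bigl(\alpha\cdot\opt(Q)+2\alpha b_t\bigr)+\ell
\le\frac{(1+\eps)\alpha}{K}\cdot\opt(Q)+\ell+\eps b_t.
\]
As $\eps^rb_1\le2^{-r}n^2\le1$, unrolling the recurrence gives
\[
b_{r+1}\le\frac1{1-\eps}\left(\frac{(1+\eps)\alpha}{K}\cdot\opt(Q)+\ell\right)+1
\le\frac{(1+3\eps)\alpha}{K}\cdot\opt(Q)+\frac{3\ell}2+1.
\]
The excluded events contribute at most $(n^{-2}+rn^{-10})\,n^2\le2$ to the expectation. Also $3\ell/2+3\le5\lambda k/\eps$. Hence
\[
\Ex\,b_{r+1}\le\frac{(1+3\eps)\alpha}{K}\cdot\opt(Q)+\frac{5\lambda k}{\eps}.
\]
Summing over the $K<8\alpha/\eps$ values of $a$ proves the lemma.
\end{proof}

\subsection{Predicting the Entire Graph}

\begin{Algorithm}\label{alg:recover}
The recovery algorithm.

\smallskip\noindent
\textbf{Input:} A set $S\subseteq V$ and the labels of $G$ on $P(S)$.
\begin{enumerate}[label=$(\roman*)$]
\item Choose and store $h,\sigma_1,\ldots,\sigma_r$ and one more independent seed $\sigma_0$.
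\item Define $\hG(e):=G(e)$ for $e\in P(S)$, and $\hG(e):=\Predict(G[S\cup e],e)$ for every other pair $e$.
\item Return $H:=\ALG_{\sigma_0}(\hG)$, computing each entry of $\hG$ whenever it is read.
\end{enumerate}
\end{Algorithm}

Step $(ii)$ uses only the given labels, because $e$ is the only pair inside $S\cup e$ that is not in $P(S)$.

\begin{lemma}\label{lem:extend}
If $S$ is a uniformly random set of size $j\ge1$, then $\Ex\,d(G,\hG)\le(1+3\eps)\,\alpha\cdot\OPT+Ln^2/j$.
\end{lemma}
\begin{proof}
If $j\ge n-1$, then $\hG=G$. Otherwise let $k:=j+2$, let $e$ be a uniformly random pair disjoint from $S$, and let $U:=S\cup e$. Then $U$ is a uniformly random $k$-set. Conditioned on $U$, the pair $e$ is uniform in $\binom U2$. Both are independent of the hash function and the seeds.

Let $H^{\mathrm{opt}}$ be an optimal solution for $G$. By heredity, $H^{\mathrm{opt}}[U]\in\CC_U$, and so
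\[
\Ex\,\opt(G[U])\le\Ex\,d\bigl(G[U],H^{\mathrm{opt}}[U]\bigr)=\OPT\cdot\tbinom k2\big/\tbinom n2.
\]
Applying Lemma~\ref{lem:predict} for each fixed $U$,
\[
\Pr\bigl(\hG(e)\ne G(e)\bigr)\le\frac{(1+3\eps)\,\alpha\cdot\Ex\,\opt(G[U])+Lk}{\binom k2}
\le\frac{(1+3\eps)\,\alpha\cdot\OPT}{\binom n2}+\frac{2L}{j+1}.
\]
Finally, $\Ex\,d(G,\hG)$ equals this probability times $\binom{n-j}2\le\binom n2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
The graph $\hG$ is independent of $\sigma_0$, so an inaccurate final answer contributes at most $n^{-10}\cdot n^2\le1$ to the expected distance. By~\eqref{eq:project} and Lemma~\ref{lem:extend},
\begin{align*}
\Ex\,d(G,H)&\le\alpha\cdot\OPT+(1+\alpha)\bigl((1+3\eps)\,\alpha\cdot\OPT+Ln^2/j\bigr)+1\\
&\le(1+3\eps)\,\rho\cdot\OPT+Bn^2/j.
\end{align*}
If $S=V$, then $\hG=G$ and~\eqref{eq:amplify} gives the last assertion.

We store $h$ and $r+1$ seeds, which take $O(M\log^3n+\eps^{-1}\lambda n\log n)$ bits. Neither $\hG$ nor any $Q_t$ is written down. An entry of $Q_t$ is computed from the input, from $h$, and from the description of $H_{t-1}$; older descriptions are discarded. At most two runs of $\ALG$ are active at any moment, namely the final run and one inside the predictor. Since the seeds are stored, repeated reads of an entry of $\hG$ agree. The final run reads polynomially many entries, and each costs $r$ polynomial-time runs. This proves the time and space bounds.
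\end{proof}

\section{A Single-Pass Algorithm for Hereditary Editing}\label{sec:stream}

\begin{theorem}[Formalization of Theorem~\ref{thm:main}]\label{thm:stream}
Let $\CC$ be a hereditary family of rate $\lambda$ over an alphabet of polynomial size, and suppose it has an $\alpha$-approximation with workspace $M$. For every $\eps\in(0,1)$, there is a polynomial-time single-pass algorithm for dynamic streams that returns a description of some $H\in\CC_V$ such that, with high probability,
\[
d(G,H)\le(1+\eps)(\alpha^2+2\alpha)\cdot\OPT.
\]
Its sketch size is $O(\alpha^2\eps^{-5}\lambda n\log^4n)$ bits, and its total space is $O(\alpha^2\eps^{-5}\lambda n\log^4n+M\log^3n)$ bits.
\end{theorem}

\subsection{The Algorithm: Proof of Theorem~\ref{thm:stream}}

Encode a labeled graph $Q$ on $V$ by the $0/1$ vector $x(Q)$ indexed by $\binom V2\times\Sigma$ that has a one at $(e,Q(e))$ for every pair $e$. Let $x_S(Q)$ be its restriction to $P(S)\times\Sigma$. An update changes two known coordinates of $x(G)$, so linear sketches of these vectors can be maintained in the stream. The vectors $x(G)$ and $x(H)$ differ in exactly two coordinates for each pair on which $G$ and $H$ differ. Set
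\[
I:=\lceil\log n\rceil,\qquad j_i:=\min\{2^i,n\}\ \ (0\le i\le I),\qquad s:=\lceil48\,IBn/\eps^2\rceil.
\]

\begin{Algorithm}\label{alg:stream}
A single-pass algorithm for editing to $\CC$.

\smallskip\noindent
\textbf{Input:} A labeled graph $G$ given by a dynamic stream.

\smallskip\noindent
Run $R:=\lceil8\ln n/\eps\rceil$ independent copies of steps $(i)$--$(iii)$.
\begin{enumerate}[label=$(\roman*)$]
\item Before the stream, choose independent uniformly random sets $S_0,\ldots,S_I\subseteq V$ with $|S_i|=j_i$.
\item During the stream, maintain the sketch of Proposition~\ref{prop:sparse}, with sparsity $2s$, for every $x_{S_i}(G)$.
\item After the stream, let $G_{-1}$ have the default label on all pairs. For $i=0,\ldots,I$:
\begin{enumerate}
\item Subtract the sketch of $x_{S_i}(G_{i-1})$ from the stored sketch of $x_{S_i}(G)$. Decode the difference into a list of at most $s$ label changes. If this fails, use the empty list.
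\item Run Algorithm~\ref{alg:recover} on $S_i$ with fresh randomness, giving it the labels of $G_{i-1}$ on $P(S_i)$ as corrected by the list. Call its output $G_i$.
\end{enumerate}
\end{enumerate}
Also maintain one independent sketch of $x(G)$ from Proposition~\ref{prop:ams}. Use it to estimate $d(G,G_i)$ for every candidate $G_i$, $i\ge0$, of every copy. Return the candidate with the smallest estimate.
\end{Algorithm}

\begin{lemma}\label{lem:copy}
With probability at least $\eps/4$, a single copy produces a candidate at distance at most $(1+\eps)(1+4\eps)\,\rho\cdot\OPT$ from $G$.
\end{lemma}
\begin{proof}
To avoid conditioning on successful decoding, we analyze an ideal process. Let $G_i^*$ be the output of Algorithm~\ref{alg:recover} when it is given the \emph{true} labels on $P(S_i)$ and the same randomness as in step $(iii)$. Let $G^*_{-1}:=G_{-1}$, and define
\[
X_i:=d_{P(S_i)}(G,G^*_{i-1}).
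\]
If $X_0,\ldots,X_i\le s$, then by induction the decodings at levels $0,\ldots,i$ are correct and $G_i=G_i^*$. We always have $X_0<n\le s$.

Call a level $i$ \emph{sufficient} if $Bn^2/j_i\le\eps\rho\cdot\OPT$. Let $i^*$ be the first sufficient level, or $I$ if there is none. This index depends only on the input.

Consider $1\le i\le i^*$. The set $S_i$ is independent of $G^*_{i-1}$, and it meets a fixed pair with probability at most $2j_i/n\le4j_{i-1}/n$. Level $i-1$ is not sufficient, so $\rho\cdot\OPT<Bn^2/(\eps j_{i-1})$. By Theorem~\ref{thm:recovery},
\[
\Ex X_i\le\frac{4j_{i-1}}n\left(2\rho\cdot\OPT+\frac{Bn^2}{j_{i-1}}\right)\le\frac{12Bn}{\eps}.
\]
By Markov's inequality and a union bound, $G_{i^*}=G^*_{i^*}$ except with probability at most $12IBn/(\eps s)\le\eps/4$.

It remains to show that $G^*_{i^*}$ satisfies the stated bound with probability at least $\eps/2$. If $i^*$ is sufficient, then $\OPT>0$ and Theorem~\ref{thm:recovery} gives $\Ex\,d(G,G^*_{i^*})\le(1+4\eps)\,\rho\cdot\OPT$. By Markov's inequality, the bound holds with probability at least $1-1/(1+\eps)\ge\eps/2$. If no level is sufficient, which includes the case $\OPT=0$, then $S_{i^*}=V$. In this case $d(G,G^*_{i^*})\le\alpha\cdot\OPT$ with probability at least $1-n^{-10}$.
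\end{proof}

\paragraph{Correctness.} Every candidate is an output of $\ALG$, so it lies in $\CC_V$ even if some decoding was wrong. By Lemma~\ref{lem:copy}, some copy produces a good candidate except with probability $(1-\eps/4)^R\le n^{-2}$. The $R(I+1)$ candidates are independent of the norm sketch, so all estimates are within a factor $1\pm\eps$ except with probability $n^{-2}$. The returned graph then has distance at most
\[
\frac{1+\eps}{1-\eps}\,(1+\eps)(1+4\eps)\,\rho\cdot\OPT=(1+O(\eps))\,\rho\cdot\OPT
\]
from $G$. Dividing $\eps$ by a constant gives the stated ratio.

\paragraph{Space complexity.} There are $R(I+1)=O(\eps^{-1}\log^2n)$ pairs of a copy and a level. Each stores an $n$-bit set and a sketch of $O(s\log n)$ bits, where $s=O(\alpha^2\eps^{-4}\lambda n\log n)$. This gives the stated sketch size. In post-processing we handle one level of one copy at a time. We keep the description of $G_{i-1}$, the list of corrections, the best candidate so far, and the memory of Algorithm~\ref{alg:recover}. The bound on total space follows from Theorem~\ref{thm:recovery}.

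\paragraph{Runtime analysis.} An entry of $G_{i-1}$ is computed directly from its stored description, so level $i$ never reruns an earlier level. Each level therefore takes polynomial time, as does each update. This proves Theorem~\ref{thm:stream}.\qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
If $\log|\CC_k|=\Ot(k^c)$, then $\CC$ has rate $\Ot(n^{c-1})$. Given an offline constant approximation, Theorem~\ref{thm:stream} yields sketch size $\Ot(n^c)$.

Conversely, a polynomial-time streaming algorithm can be run offline. On an input $G\in\CC_n$, it returns $G$ with probability at least $2/3$. Some fixing of its randomness is therefore correct on two thirds of $\CC_n$. These inputs must leave distinct memory states at the end of the stream. Hence the sketch size is at least $\log|\CC_n|-O(1)$, even for insertion-only streams.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:passes}]
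A pass, a degree query or a neighbor query can be simulated in polynomial time and $O(\log n)$ bits by scanning the entries of the input. In both cases we thus have an offline algorithm with workspace $\Ot(n)$. Every member of $\CC_k$ is the only accurate answer for itself, so it has a description of $\Ot(k)$ bits. It follows that $\CC$ has polylogarithmic rate, and Theorem~\ref{thm:stream} gives total space $\Ot(n)$.
\end{proof}

\section{Impossibility Results for Black-Box Reductions}\label{sec:lower}

A \emph{black-box reduction} is a single-pass algorithm that knows $n,\alpha$ and $\lambda$, and accesses the class only through an oracle that returns accurate answers. It has unlimited computing power and a free random tape. It may call the oracle at any time, including during the stream, on any graph that it constructs. We charge it only for the bits that it carries from one update to the next, and from the last update into post-processing. Algorithm~\ref{alg:stream} is such a reduction, and it makes polynomially many calls.

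\begin{theorem}[Formalization of Theorem~\ref{thm:lower}]\label{thm:lb}
Fix $\alpha>1$, $\eps,\delta\in(0,1)$ and $c\ge1$, and let $n$ be sufficiently large. There is a value $\lambda=O(\log^3n)$ with the following property. For every black-box reduction with sketch size at most $n^{2-\delta}$ and at most $n^c$ calls, there are a hereditary graph class $\CC$ of rate $\lambda$, an $\alpha$-approximation oracle for $\CC$, and an insertion-only stream of an $n$-vertex graph $G$, on which the reduction returns a member of $\CC$ within distance $(\alpha^2+2\alpha-\eps)\cdot\OPT$ of $G$ with probability at most $1/10$.
\end{theorem}

In this section graphs are identified with their edge sets. The input is obtained by deleting edges from a hidden random member of the class. Queries on fewer than $n$ vertices will not expose this member, because the deleted edges cannot be guessed. Queries on $n$ vertices will not expose it either, because the reduction remembers too little of the input.

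\subsection{The Hard Instances}

Let $\xi\in(0,1/2)$ be a sufficiently small constant, depending on $\alpha$ and $\eps$. Define
\[
p:=n^{-\delta/2},\qquad m:=p\tbinom n2,\qquad\kappa:=\lceil\log^2n\rceil,\qquad
\theta:=\frac{\alpha}{\alpha+1}-\xi,\qquad\gamma:=\frac{\alpha-1}{\alpha}.
\]
A graph is \emph{$\kappa$-degenerate} if its vertices can be ordered so that each has at most $\kappa$ later neighbors.

\begin{mdframed}
A distribution over classes and inputs.
\begin{enumerate}[label=$(\roman*)$]
\item Fix any graph $W$ on $V$ with $\lfloor(\alpha-\xi)m\rfloor$ edges.
\item The \emph{public class} $\DD$ consists of all copies of induced subgraphs of $W$, all complete graphs, and all $\kappa$-degenerate graphs with fewer than $n$ vertices.
\item Sample a graph $F$ on $V$ by including each pair independently with probability $p$. The class $\CC$ consists of $\DD$ and all copies of induced subgraphs of $F$.
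\item Obtain $G$ by keeping each edge of $F$ independently with probability $\theta$. Stream the edges of $G$ in lexicographic order.
\end{enumerate}
\end{mdframed}

The class $\CC$ is hereditary. A $\kappa$-degenerate graph is specified by listing at most $\kappa$ neighbors for each vertex. Thus $|\CC_k|\le2n^k+1+(k+1)^{\kappa k}$ for $k\le n$, and the rate is $O(\log^3n)$ for every $F$.

Let $\ALG_0(Q)$ be the lexicographically first closest member of $\DD$ on the vertex set of $Q$. Call $Q$ \emph{revealing} if $\ALG_0(Q)$ is not an accurate answer with respect to $\CC$. Our oracle returns an optimal member of $\CC$ on revealing queries, and $\ALG_0(Q)$ on all others.

For an injection $\phi:V(Q)\to V$, let $F_\phi$ be the graph on $V(Q)$ whose edges are the pairs that $\phi$ maps into $F$. If $Q$ is revealing, then its closest member of $\CC$ lies outside $\DD$. Hence $Q$ has at most $n$ vertices, and some $\phi$ satisfies
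\begin{equation}\label{eq:reveal}
\alpha\cdot d(Q,F_\phi)<d(Q,\ALG_0(Q)).
\end{equation}

Fix the random tape of the reduction. The \emph{public execution} is its run on $G$ with $\ALG_0$ as the oracle, stopped if it attempts more than $n^c$ calls. We treat its output as one more query. The public execution is determined by $G$. If none of its queries is revealing, then it coincides with the real execution. All $o(1)$ terms below are uniform over the tape.

\subsection{No Query Is Revealing}

Suppose that each of at most $a$ pairs is present independently with probability at most $p$. A union bound over subsets shows that
\begin{equation}\label{eq:tail}
\Pr(\text{at least $t$ of the pairs are present})\le2^ap^t.
\end{equation}

\begin{claim}\label{clm:typical}
With probability $1-o(1)$, we have $|F|=(1\pm o(1))m$ and $|G|=(\theta\pm o(1))m$, and every $Y\subseteq V$ with $|F[Y]|\ge\gamma\kappa|Y|/2$ satisfies $|G[Y]|\le(\theta+\xi/2)\,|F[Y]|$.
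\end{claim}
\begin{proof}
The edge counts follow from the Chernoff bound. Conditioned on $F$, Hoeffding's inequality shows that a nonempty set $Y$ as above violates the last inequality with probability at most $\exp(-\xi^2\gamma\kappa|Y|/4)$. There are at most $n^y$ sets of size $y$, and $\kappa\ge\log^2n$, so the total is $o(1)$.
\end{proof}

\begin{lemma}\label{lem:small}
With probability $1-o(1)$, no query of the public execution on fewer than $n$ vertices is revealing.
\end{lemma}
\begin{proof}
Let $Q$ be such a query. Repeatedly delete vertices of degree at most $\kappa$ from $Q$. Let $X$ be the set of remaining vertices, and let $a:=|Q[X]|\ge\kappa|X|/2$. Removing the edges of $Q[X]$ from $Q$ leaves a $\kappa$-degenerate graph, so $d(Q,\ALG_0(Q))\le a$. In particular, $Q$ is not revealing if $X=\emptyset$. We may thus assume that $X\ne\emptyset$, which implies $a\ge\kappa$.

Suppose that~\eqref{eq:reveal} and the event of Claim~\ref{clm:typical} hold. Let $f:=|F_\phi[X]|$ and $g:=|Q[X]\cap F_\phi[X]|$. Counting only the disagreements inside $X$ gives $\alpha(a+f-2g)<a$, that is,
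\[
2\alpha g>(\alpha-1)a+\alpha f.
\]
Using $a\ge g$, we get $g>\alpha f/(\alpha+1)=(\theta+\xi)f$. Using $f\ge g$, we get $f>\gamma a\ge\gamma\kappa|X|/2$. Claim~\ref{clm:typical} therefore applies to $\phi(X)$, and at most $(\theta+\xi/2)f$ of the $g$ common edges are mapped into $G$. So $\phi$ maps at least $\xi f/2\ge\xi\gamma a/2$ edges of $Q[X]$ into $F\setminus G$.

We now bound the probability that some injection of $X$ into $V$ has this last property. Condition on $G$ only, which fixes $Q$ and $X$. Each non-edge of $G$ then belongs to $F$ independently, with probability $p(1-\theta)/(1-p\theta)\le p$. By~\eqref{eq:tail}, the probability is at most
\[
n^{|X|}\cdot2^a\,p^{\xi\gamma a/2}\le\bigl(2\,n^{2/\kappa}\,n^{-\delta\xi\gamma/4}\bigr)^a\le2^{-\kappa}
\]
for large $n$. There are at most $n^c+1$ queries, and $(n^c+1)\,2^{-\kappa}=o(1)$.
\end{proof}

\begin{lemma}\label{lem:large}
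With probability $1-o(1)$, no query of the public execution on $n$ vertices is revealing, and every copy of $W$ on $V$ shares fewer than $\xi m/4$ edges with $F$.
\end{lemma}
\begin{proof}
Let $\QQ$ consist of $W$ and all $n$-vertex graphs that the public execution queries on some input. Such a query is determined by the bits carried into the current step, the position and content of the current update (or the end of the stream), and the index of the call within the step. Hence $|\QQ|\le2^{n^{2-\delta}}\cdot\poly(n)$. The set $\QQ$ does not depend on $F$.

Let $C:=\alpha+4\alpha/(\alpha-1)$. We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:overlap}
|Q\cap F_\phi|<\frac{\xi m}{4\alpha}\qquad\text{for all $Q\in\QQ$ with $|Q|\le Cm$ and all bijections $\phi$.}
\end{equation}
Indeed, $m=\Theta(n^{2-\delta/2})$, so by~\eqref{eq:tail} the failure probability is at most
\[
|\QQ|\cdot n!\cdot2^{Cm}\,p^{\xi m/(4\alpha)}=2^{O(m)-\Omega(m\log n)}=o(1).
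\]
Taking $Q=W$ in~\eqref{eq:overlap} proves the second assertion.

Assume~\eqref{eq:overlap} and the event of Claim~\ref{clm:typical}. Suppose that some $Q\in\QQ$ satisfies~\eqref{eq:reveal}, and let $g:=|Q\cap F_\phi|$. Since $W\in\DD$, we have $\alpha(|Q|+|F|-2g)<|Q|+|W|$. Therefore
\[
2\alpha g>(\alpha-1)|Q|+\alpha|F|-|W|\ge(\alpha-1)|Q|+\xi m/2.
\]
As $g\le|F|\le2m$, this gives $|Q|\le Cm$. It also gives $g>\xi m/(4\alpha)$, which contradicts~\eqref{eq:overlap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Assume the events of Claim~\ref{clm:typical} and Lemmas~\ref{lem:small} and~\ref{lem:large}. Then the real execution is the public one, and its output $H$ is not revealing. If $H\in\CC$, then $\opt(H)=0$, so $H=\ALG_0(H)\in\DD$. Thus $H$ is the complete graph or a copy of $W$. In the first case $d(G,H)=\omega(m)$. In the second case,
\[
d(G,H)\ge|G|+|W|-\frac{\xi m}2\ge\left(\frac\alpha{\alpha+1}+\alpha-3\xi\right)m.
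\]
On the other hand,
\[
\OPT\le|F|-|G|\le\left(\frac1{\alpha+1}+2\xi\right)m.
\]
The quotient of these two bounds tends to $\alpha^2+2\alpha$ as $\xi\to0$, so it exceeds $\alpha^2+2\alpha-\eps$ for small $\xi$. For every random tape, the reduction therefore fails with probability $1-o(1)$ over $(F,G)$. By averaging, some fixed $(F,G)$ makes it fail with probability $1-o(1)$ over the tape.
\end{proof}

\subsection{Heredity Cannot Be Dropped}\label{sec:nonhered}

\begin{proposition}
Fix $\alpha>1$. If the class is not required to be hereditary, then no black-box reduction with sketch size $o(n^2)$ and polynomially many calls achieves a finite ratio for all classes of rate $O(\log n)$.
\end{proposition}
\begin{proof}
Let $\DD$ consist of the empty and the complete graphs, and let $F$ be a uniformly random graph on $V$. Let $\CC$ consist of $\DD$ and the copies of $F$, and let the input be $G=F$. Define the oracle and the public execution as before. A revealing query has $n$ vertices and satisfies $d(Q,F_\phi)<\binom n2/(2\alpha)$ for some bijection $\phi$. For fixed $Q$ and $\phi$, this has probability $2^{-\Omega(n^2)}$ by Hoeffding's inequality. Counting as in Lemma~\ref{lem:large}, there are $2^{o(n^2)}$ choices of $(Q,\phi)$. So with probability $1-o(1)$ no query is revealing, including the output. But $\OPT=0$, so the only acceptable output is $F$, which is revealing whenever $F\notin\DD$.
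\end{proof}

\begin{thebibliography}{MPRT20}\small

\bibitem[AKP25]{AKP25} S.~Assadi, S.~Khanna, and A.~Putterman. Correlation clustering and (de)sparsification: Graph sketches can match classical algorithms. \emph{STOC}, 2025.

\bibitem[AMS99]{AMS99} N.~Alon, Y.~Matias, and M.~Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. Syst. Sci.}, 1999.

\bibitem[AW22]{AW22} S.~Assadi and C.~Wang. Sublinear time and space algorithms for correlation clustering via sparse-dense decompositions. \emph{ITCS}, 2022. arXiv:2109.14528.

\bibitem[BBC04]{BBC04} N.~Bansal, A.~Blum, and S.~Chawla. Correlation clustering. \emph{Machine Learning}, 2004.

\bibitem[BCMT23]{BCMT23} S.~Behnezhad, M.~Charikar, W.~Ma, and L.-Y.~Tan. Single-pass streaming algorithms for correlation clustering. \emph{SODA}, 2023.

\bibitem[BCPV19]{BCPV19} M.~Bressan, N.~Cesa-Bianchi, A.~Paudice, and F.~Vitale. Correlation clustering with adaptive similarity queries. \emph{NeurIPS}, 2019.

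\bibitem[BGK13]{BGK13} F.~Bonchi, D.~Garc\'ia-Soriano, and K.~Kutzkov. Local correlation clustering. arXiv:1312.5105, 2013.

\bibitem[BJW22]{BJW22} A.~Baweja, J.~Jia, and D.~P.~Woodruff. An efficient semi-streaming PTAS for tournament feedback arc set with few passes. \emph{ITCS}, 2022. arXiv:2107.07141.

\bibitem[CDKP25]{CDKP25} A.~Carmel, D.~Das, E.~Kipouridis, and E.~Pipis. Fitting tree metrics and ultrametrics in data streams. arXiv:2504.17776, 2025.

\bibitem[CG24]{CG24} M.~Charikar and R.~Gao. Improved approximations for ultrametric violation distance. \emph{SODA}, 2024.

\bibitem[CLP+24]{CLP24} V.~Cohen-Addad, D.~R.~Lolck, M.~Pilipczuk, M.~Thorup, S.~Yan, and H.~Zhang. Combinatorial correlation clustering. \emph{STOC}, 2024. arXiv:2404.05433.

\bibitem[CMSY15]{CMSY15} S.~Chawla, K.~Makarychev, T.~Schramm, and G.~Yaroslavtsev. Near optimal LP rounding algorithm for correlation clustering on complete and complete $k$-partite graphs. \emph{STOC}, 2015.

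\bibitem[DG24]{DG24} C.~Daskalakis and N.~Golowich. Is efficient PAC learning possible with an oracle that responds ``yes'' or ``no''? \emph{COLT}, 2024.

\bibitem[HH22]{HH22} H.~Hatami and P.~Hatami. The implicit graph conjecture is false. \emph{FOCS}, 2022.

\bibitem[HIS15]{HIS15} C.~Hegde, P.~Indyk, and L.~Schmidt. Approximation algorithms for model-based compressive sensing. \emph{IEEE Trans. Inf. Theory}, 2015. arXiv:1406.1579.

\bibitem[HLW94]{HLW94} D.~Haussler, N.~Littlestone, and M.~K.~Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inf. Comput.}, 1994.

\bibitem[IMS05]{IMS05} U.~Irmak, S.~Mihaylov, and T.~Suel. Improved single-round protocols for remote file synchronization. \emph{INFOCOM}, 2005.

\bibitem[MPRT20]{MPRT20} P.~Montealegre, S.~Perez-Salazar, I.~Rapaport, and I.~Todinca. Graph reconstruction in the congested clique. \emph{J. Comput. Syst. Sci.}, 2020. arXiv:1706.03107.

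\bibitem[MS77]{MS77} F.~J.~MacWilliams and N.~J.~A.~Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem[Nis92]{Nis92} N.~Nisan. Pseudorandom generators for space-bounded computation. \emph{Combinatorica}, 1992.

\bibitem[SJ03]{SJ03} N.~Srebro and T.~Jaakkola. Weighted low-rank approximations. \emph{ICML}, 2003.

\bibitem[SSS95]{SSS95} J.~P.~Schmidt, A.~Siegel, and A.~Srinivasan. Chernoff--Hoeffding bounds for applications with limited independence. \emph{SIAM J. Discrete Math.}, 1995.

\bibitem[Wyn74]{Wyn74} A.~D.~Wyner. Recent results in the Shannon theory. \emph{IEEE Trans. Inf. Theory}, 1974.

\end{thebibliography}
\end{document}
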